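\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\sM}{\mathsf M}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}

\title{The statistical limits of learning a switching surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise-smooth model can be no better than its switching surface. We determine how accurately a switching hyperplane can be learned from $N$ noisy trajectories, each sampled at $J$ steps, when the initial states and the two $\mathcal C^1$ time-dependent vector fields are unknown. At a fixed noise level, and up to factors $J^{o(1)}$, the minimax error passes through four regimes. It equals $(NJ)^{-2/5}$ for $N\le J$. It then stalls at $J^{-4/5}$ until $N=J^{6/5}$, so that polynomially more trajectories bring no improvement. It next decreases as $(NJ^{17/5})^{-4/23}$, and it stops at $J^{-2}$ when $N=J^{81/10}$. These exponents hold in every state dimension, and we also obtain the dependence on the noise level. They are attained by an explicit estimator built from products of linear filters and one singular value decomposition. We further show that noise alone never prevents recovery. At any noise level, polynomially many trajectories determine an arrangement of hyperplanes, or a curved algebraic switching surface, to order $J^{-2}$.
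\end{abstract}

\section{Introduction}

Record the temperature of a room for an hour, and you can guess where the thermostat is set: the curve has a corner where the heater starts. With a thousand recordings, you would expect a much better guess. However, the corner comes at a different moment in each of them, and noise hides that moment. The recordings cannot simply be laid on top of one another.

The same difficulty arises for any system whose vector field jumps across a surface in state space \cite{filippov}. Murari, Jansson, Budd and Sch\"onlieb \cite{murari} learn such systems by first locating the surface and then fitting the dynamics on either side. Their first stage detects velocity jumps along individual trajectories and fits a hyperplane through the detected points. They prove a condition under which a single jump stands out in expectation, and they report that recovery fails on a climate model when the noise is large. This leaves two basic questions. How well can the surface be located by the best possible method? Is there a noise level beyond which it cannot be located at all?

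Existing theory answers neighbouring questions. Minimax rates for smooth vector fields are studied in \cite{schotz,schotzsiebel}, and rates for switched nonlinear dynamics in \cite{wang}. Polynomial switching surfaces are fitted by convex optimisation in \cite{iwasaki}, and consistency for parametric hybrid systems with noise-free data is proved in \cite{tripathi}. For a single curve, the optimal location of a corner is classical \cite{neumann,gtz}; with bounded acceleration the rate is $J^{-2/5}$. Corners at common dates can be pooled across a panel \cite{kaddoura}. In our problem, the corners share only a surface in state space. Every trajectory brings its own switching time and its own smooth part, which are incidental parameters in the sense of Neyman and Scott \cite{neyman}. To our knowledge, the minimax rate for this problem was not known.

The closest statistical model is multireference alignment, where randomly shifted copies of one signal are observed in noise. There, higher moments replace alignment when the noise is large \cite{bandeira,alghattas}, and the risk can change abruptly between the two situations \cite{dou}. Our curves are not copies of one signal, and both situations occur in the same dataset, at different time scales.

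\paragraph{Main contributions}
First, we prove lower bounds for every estimator of the hyperplane. They reveal a plateau: at a critical accuracy, the number of trajectories required jumps by a power of $J$.

Second, we construct an estimator that matches these bounds for all sample sizes and all bounded noise levels (Theorem~\ref{thm:main}). It uses no model of the vector fields and no transversality assumption.

Third, we show that there is no noise threshold (Theorem~\ref{thm:any}). This result covers several hyperplanes, curved algebraic surfaces, and noise so large that no individual switch can be detected.

\paragraph{Origin of the techniques}
Reading an arrangement from the kernel of a moment matrix is the idea of generalised principal component analysis \cite{vidal}; noise-corrected matrices are used for switched autoregressions in \cite{hojjatinia}. Truncating products of multiscale expansions along a hyperbola is familiar from higher-order influence functions \cite{robins}. We compare Gaussian mixtures through their moment tensors, as in \cite{bandeira}. The main new constructions are the cubic statistic of Lemma~\ref{lem:cubic} and the random curves of Proposition~\ref{prop:lower}.

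\paragraph{Outline of the paper}
Section~\ref{sec:systems} fixes the class of systems. Section~\ref{sec:learning} describes the data, the results and the estimator. Section~\ref{sec:theory} contains the analysis, with two auxiliary proofs deferred to Appendix~\ref{app}. Section~\ref{sec:end} discusses consequences and limitations.

\section{Piecewise-smooth dynamical systems}\label{sec:systems}

For $x\in\R^d$, write $\tilde x=(x,1)$. A unit vector $\theta=(a,b)\in\R^{d+1}$ with $a\neq0$ defines the hyperplane $\Sigma=\{\theta^\top\tilde x=0\}$ and the system
\begin{equation}\label{eq:system}
\dot x=\begin{cases}f^+(x,t),&a^\top x+b>0,\\ f^-(x,t),&a^\top x+b<0.\end{cases}
\end{equation}
The fields $f^\pm$ are $\mathcal C^1$ on $\R^d\times\R$, and they and their first derivatives are bounded by a constant $M$. We use Filippov's notion of solution \cite{filippov}, which allows motion along $\Sigma$.

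An \emph{event} of a solution is a time $\tau$ at which its one-sided velocities $v^\pm=\dot x(\tau\pm)$ differ. We call $p=x(\tau)$ the event point and $\Delta=v^+-v^-$ the jump. Every event point lies on $\Sigma$. Crossings and entries into sliding are the usual examples.

We measure errors by $\dist(\hat\theta,\theta)=\min_\pm|\hat\theta\pm\theta|$. For hyperplanes meeting a fixed ball, this is equivalent to the sum of the angle and offset errors.

\section{Learning the switching geometry}\label{sec:learning}

\subsection{Dataset}

We adopt the observation model of \cite{murari}. There are $N$ solutions, started at known times $t_0^n$ from unknown states. We denote by $x^n(t)$, $0\le t\le1$, the $n$th solution at time $t_0^n+t$. With $h=1/J$, the data are the independent vectors
\[
y_j^n\sim\mathsf N\bigl(x^n(jh),\sigma^2I_d\bigr),\qquad 0\le j\le J,\quad 1\le n\le N.
\]
The noise level $\sigma$ is known, and estimators may be randomised.

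\begin{definition}[Admissible experiment]\label{def:adm}
A system \eqref{eq:system} with $N\ge d$ solutions is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] Each solution satisfies $|x^n|,|\dot x^n|\le M$ and has exactly one event $\tau_n$. This event lies in $[1/4,3/4]$, its jump satisfies $|\Delta_n|\ge1/M$, and $\dot x^n$ is $M$-Lipschitz on either side of it.
\item[(A2)] The event points span $\Sigma$: the second smallest eigenvalue of $N^{-1}\sum_n\tilde p_n\tilde p_n^\top$ is at least $1/M$.
\end{enumerate}
The \emph{minimax error} $\mathcal R(N,h,\sigma)$ is the infimum of all $\delta$ for which some estimator satisfies $\mathbb P(\dist(\hat\theta,\theta)>\delta)\le1/4$ in every admissible experiment.
\end{definition}

\subsection{The attainable accuracy}

Set
\[
\eps=\sigma\sqrt h,\qquad r=\eps^{2/5},\qquad\rho=r^2 .
\]
Here $r$ is the best smoothing window for one trajectory, and $\rho$ is the accuracy with which one trajectory reveals its own event.

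\begin{theorem}[Minimax error of geometry learning]\label{thm:main}
Fix $d\ge1$, $\bar\sigma>0$, $\eta>0$, and $M$ larger than a constant depending on $d$. For all sufficiently small $h$, uniformly in $N\ge d$ and $0<\sigma\le\bar\sigma$,
\[
h^{\eta}\delta_*\le\mathcal R(N,h,\sigma)\le h^{-\eta}\delta_*,\qquad
\delta_*=\max\Bigl\{\frac{r^2}{N^{2/5}},\ \min\Bigl\{r^4,\Bigl(\frac{r^{17}}N\Bigr)^{4/23}\Bigr\},\ h^2\Bigr\}.
\]
The lower bound holds even if all events are uniformly transversal crossings. It holds for autonomous systems if $N\le r^{-(d-1)}$, or if the maximum is attained by its first or last term.
\end{theorem}

For a fixed noise level, the theorem reads as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Number of trajectories&Minimax error&What limits the accuracy\\
\midrule
$N\le J$&$(NJ)^{-2/5}$&noise in the aligned average\\
$J\le N\le J^{6/5}$&$J^{-4/5}$&uncertainty in the event times\\
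$J^{6/5}\le N\le J^{81/10}$&$(NJ^{17/5})^{-4/23}$&noise in the third moments\\
$J^{81/10}\le N$&$J^{-2}$&the sampling step\\
\bottomrule
\end{tabular}
\end{center}

The second result concerns general geometries and arbitrary noise. Let $m(x)$ be the vector of monomials of degree at most $R$. Suppose that the switching set lies in $\{\theta^\top m(x)=0\}$ for a unit vector $\theta$. For $R$ hyperplanes, this polynomial is the normalised product of their equations.

\begin{theorem}[No noise threshold]\label{thm:any}
Suppose that $|x^n|,|\dot x^n|\le M$ and that $\dot x^n$ is $M$-Lipschitz between events. Each trajectory may have any number of events, at distance at least $1/M$ from one another and from $0$ and $1$. Suppose that the second smallest eigenvalue of
\[
\sM=\frac1N\sum_{n}\ \sum_{\text{events of }x^n}|\Delta|^4\,m(p)m(p)^\top
\]
is at least $1/M$. There are $c,C>0$, depending only on $d,R,M$, with the following property. For every $\sigma\ge0$ and $\delta\in[Ch^2,c]$, an explicit estimator satisfies $\dist(\hat\theta,\theta)\le\delta$ with probability at least $3/4$, provided that
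\[
N\ge C\delta^{-2}\bigl(1+\sigma^2h\,\delta^{-2}\bigr)^{2R+4}.
\]
\end{theorem}

\subsection{Learning the geometry}

We describe the building blocks for one trajectory and drop the index $n$.

\paragraph{Sampled acceleration}
Let $I_h$ denote linear interpolation on the sampling grid. Put $\bar x=I_hx$, and let $\bar y$ interpolate the data. The second derivative $z=\bar x''$ is a measure on the grid, and $\int\psi\,dz=\int I_h\psi\,d\dot x$ for continuous $\psi$ supported away from the end cells. For one event, this gives
\[
z=\Delta\,\pi+\gamma,\qquad\int\psi\,d\pi=I_h\psi(\tau),\qquad\int\psi\,d\gamma=\int I_h\psi\;\ddot x\,dt,
\]
where $\ddot x$ is the bounded part of the acceleration. Several events give one term $\Delta\pi$ each. The probability measure $\pi$ has mean $\tau$ and sits on the ends of the grid cell $I$ containing $\tau$. Hence
\begin{equation}\label{eq:quad}
\int F\,d\pi=F(\tau)+O\bigl(h^2\sup\nolimits_I|F''|\bigr).
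\end{equation}
The measure $|\gamma|$ gives mass $O(\nu)$ to each interval of length $\nu\ge h$.

\paragraph{Filters}
Fix a smooth even $\Psi$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$, and put $\Psi_\nu(u)=\Psi(u/\nu)$. Fix a smooth $G$, supported in $[1/2,1]$, with $\int G=1$ and $\int uG(u)\,du=0$. Define
\[
(\psi\star z)(t)=\int\psi(t'-t)\,z(dt'),\qquad k_\nu=\Psi_\nu\star z,\qquad P_\nu(t)=\int G(u)\,\bar x(t-\nu u)\,du.
\]
Thus $k_\nu$ measures the change of velocity over a window of length $\nu$, and $P_\nu$ extrapolates the position from the left.

\paragraph{Independent copies}
By adjoining artificial Gaussian noise and applying an orthogonal transformation, we split the data into $q$ independent copies with the same mean and variance $q\sigma^2$. A fixed $q$ suffices. A hat on $z$ or on a filter means that $\bar x$ is replaced by $\bar y$. \emph{In a product, every hatted factor uses a different copy.} Taking expectations therefore removes the hats. By the Cauchy--Schwarz inequality, applied to each interpolation basis function,
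\begin{equation}\label{eq:noise}
\int F\,(\bar y-\bar x)\,dt\quad\text{is centred Gaussian with variance }O(\eps^2\|F\|_{L^2}^2).
\end{equation}

\paragraph{Algorithm overview}
The estimator of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item From one copy of each trajectory, compute a pilot event point $p_{0,n}$ (Lemma~\ref{lem:pilot}).
\item From the other copies, compute a weight $\hat W_n\in\R$ and a correction $\hat U_n\in\R^d$ such that $\hat U_n-\hat W_n(p_n-p_{0,n})$ has almost zero mean (Proposition~\ref{prop:local}).
\item Return a unit vector $\hat\theta$ minimising $|\hat\sM\hat\theta|$, where
\begin{equation}\label{eq:M}
\hat\sM=\frac1N\sum_n\tilde p_{0,n}\bigl(\hat W_n\tilde p_{0,n}+(\hat U_n,0)\bigr)^\top .
\end{equation}
\end{enumerate}
The individual corrections can be very noisy. Their purpose is to remove the bias of the pilot points, which averaging cannot do.

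\section{Theoretical analysis}\label{sec:theory}

Constants in $O(\cdot)$ and $\lesssim$ depend only on the fixed parameters of the theorem being proved. The notation $\tO(\cdot)$ also hides a power of $\Lambda=\log(1/h)$.

\subsection{Recovery at an arbitrary noise level}

Let $\lambda\le w$. Let $\chi$ be a smooth cut-off, supported in an interval of length $O(w)$, with $|\chi^{(j)}|\lesssim\lambda^{-j}$ for $j\le2$. For a random function $\hat F$, put
\[
\|\hat F\|_\lambda^2=\max_{j\le2}\ \sup_{t\in\operatorname{supp}\chi}\lambda^{2j}\,\E|\hat F^{(j)}(t)|^2 .
\]

\begin{lemma}[Variance of a product statistic]\label{lem:var}
If $\hat F_1,\dots,\hat F_k,\hat z$ are independent and $k$ is fixed, then
\[
\E\Bigl|\int\chi\,\hat F_1\cdots\hat F_k\,d\hat z\Bigr|^2\lesssim(1+\eps^2w\lambda^{-4})\prod_i\|\hat F_i\|_\lambda^2 .
\]
\end{lemma}
\begin{proof}
By Leibniz's rule and independence, the product $\hat F$ satisfies $\|\hat F\|_\lambda\lesssim\prod_i\|\hat F_i\|_\lambda$. The measure $z$ has bounded total variation, so it contributes $O(\|\hat F\|_\lambda^2)$. The remainder is $\int(\chi\hat F)''(\bar y-\bar x)\,dt$. Apply \eqref{eq:noise} conditionally on $\hat F$.
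\end{proof}

\begin{lemma}[Perturbation of the kernel]\label{lem:ker}
Let $\sM$ be positive semidefinite, with $\sM\theta=0$ and second smallest eigenvalue at least $c$. If $\|\hat\sM-\sM\|\le c/2$, then a unit minimiser of $|\hat\sM\hat\theta|$ satisfies $\dist(\hat\theta,\theta)\le6|\hat\sM\theta|/c$.
\end{lemma}
\begin{proof}
Let $\theta'$ be the component of $\hat\theta$ orthogonal to $\theta$. Then $c|\theta'|/2\le|\hat\sM\theta'|\le|\hat\sM\hat\theta|+|\hat\sM\theta|\le2|\hat\sM\theta|$, and $\dist(\hat\theta,\theta)\le\sqrt2|\theta'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take $\lambda=c_1\sqrt\delta$ with $c_1$ small. Choose $c,C$ so that $100h\le\lambda\le1/(100M)$. Let $\chi$ vanish within $1/(4M)$ of the endpoints and equal $1$ at distance more than $1/(2M)$ from them. The estimator minimises $|\hat\sM\hat\theta|$ for
\[
\hat\sM=\frac1N\sum_n\int\chi\;m(\hat P_\lambda)\,m(\hat P_\lambda)^\top\,(\hat k_\lambda^\top\hat k_\lambda)\,\hat k_\lambda^\top d\hat z ,
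\]
where the factors within each monomial also use different copies. Each entry involves at most $2R+3$ filters. Each filter has squared norm $O(1+\eps^2\lambda^{-3})$ by \eqref{eq:noise}. Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:anyvar}
\E\|\hat\sM-\E\hat\sM\|^2\lesssim N^{-1}(1+\eps^2\lambda^{-4})^{2R+4}.
\end{equation}

We now compute the mean. Farther than $2\lambda$ from all events, $k_\lambda=O(\lambda)$, so this region contributes $O(\lambda^3)$. Within $2\lambda$ of an event, $k_\lambda=O(1)$ and $P_\lambda=p+O(\lambda)$, so $\theta^\top m(P_\lambda)=O(\lambda)$. There, $\gamma$ contributes $O(\lambda)$ to $\E\hat\sM$ and $O(\lambda^2)$ to $\E\hat\sM\theta$.

On the cell $I$, we have $k_\lambda=\Delta+\Psi_\lambda\star\gamma=\Delta+O(\lambda)$. It follows that $\E\hat\sM=\sM+O(\lambda)$. Also on $I$, the first derivatives of $k_\lambda$ and $P_\lambda$ are $O(1)$ and the second are $O(1/\lambda)$. Moreover $P_\lambda''=O(1)$ there, because the window of $P_\lambda$ misses $I$. The integrand of $\E\hat\sM\theta$ contains the factor $\theta^\top m(P_\lambda)=O(\lambda)$, so its second derivative on $I$ is bounded. Its value at $\tau$ is $O(\lambda^2)$, since $P_\lambda(\tau)=p+O(\lambda^2)$. By \eqref{eq:quad}, $\E\hat\sM\theta=O(\lambda^2)$. We conclude by \eqref{eq:anyvar}, Chebyshev's inequality and Lemma~\ref{lem:ker}.
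\end{proof}

\subsection{Analysis of the optimal estimator}

Throughout this subsection, $r\ge100h$. This can be arranged by adding noise, which changes $\delta_*$ by at most a constant factor. We also have $r^5\le\bar\sigma^2h$, so $r$ lies between two fixed positive powers of $h$. Put $w=\Lambda^2\rho$.

\begin{lemma}[Pilot estimates]\label{lem:pilot}
From one copy of a trajectory, one can compute $\tau_0,p_0,v_0^-,\kappa_0$ and a unit vector $e$ with the following property. With probability at least $1-\exp(-c\Lambda^2)$, the number $\kappa=e^\top\Delta$ is at least $1/(2M)$, and
\[
|\tau_0-\tau|,\ |p_0-p|\le w,\qquad|v_0^--v^-|,\ |\kappa_0-\kappa|\le\Lambda^2r.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. From now on, we condition on a pilot satisfying these bounds. The central object is the variance that must be paid to reduce the bias to $\ell^2$:
\[
V(\ell)=\begin{cases}\eps^2/\ell,&\ell\ge\rho,\\ \eps^6\rho\,\ell^{-15/2}=r^{17}\ell^{-15/2},&\ell<\rho.\end{cases}
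\]
As $\ell$ decreases through $\rho$, this function jumps from $r^3$ to $r^2$. That jump is the plateau.

\begin{proposition}[Bias and variance for one trajectory]\label{prop:local}
For $100h\le\ell\le r$, there are statistics $\hat W,\hat U$ such that $\E\hat W$ lies between two positive constants, and
\[
\E\hat U-(p-p_0)\E\hat W=\tO(\ell^2),\qquad\E|\hat U|^2+\rho^2\,\E\hat W^2=\tO(V(\ell)).
\]
\end{proposition}

For $\ell\ge\rho$, the pilot lets us place windows on either side of the event.

\begin{proof}[Proof for $\ell\ge\rho$]
At the cost of logarithms, assume $\ell\ge2w$. The two tangents to $x-p_0$ at the event are $q^\pm+v^\pm(t-\tau_0)$, where $q^\pm=p-p_0+v^\pm(\tau_0-\tau)=\tO(\rho)$. With $q=(q^+,q^-)$ and $v=(v^+,v^-)$, we have the bilinear identity
\[
\kappa(p-p_0)=\mathcal B(q,v):=q^-\,e^\top(v^+-v^-)-v^-\,e^\top(q^+-q^-).
\]
For $\nu\ge\ell$, the intervals $\tau_0\pm[\nu,2\nu]$ miss $I$. Least-squares lines fitted there to $\bar y-p_0$ give estimates $\hat q_\nu$ and $\hat v_\nu$. Their biases are $O(\nu^2)$ and $O(\nu)$. By \eqref{eq:noise}, their variances are $O(\eps^2/\nu)$ and $O(\eps^2/\nu^3)$.

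Let $\nu_i=2^i\ell$ for $0\le i\le i_*$, where $r\le\nu_{i_*}<2r$. Put $\hat d_i=\hat q_{\nu_i}-\hat q_{\nu_{i+1}}$ for $i<i_*$, and $\hat d_{i_*}=\hat q_{\nu_{i_*}}$. Then $\E\hat d_i=\tO(\nu_i^2)$ and $\E|\hat d_i|^2=\tO(\eps^2/\nu_i)$. Set $\beta_i=\min\{r,4\ell^2/\nu_i^2\}$, which is at least $\ell$ because $\ell\ge r^2$. Define
\[
\hat U=\sum_i\mathcal B(\hat d_i,\hat v_{\beta_i}),\qquad\hat W=e^\top(\hat v^+_{\beta_{i_*}}-\hat v^-_{\beta_{i_*}}).
\]
Since $\nu_i^2\beta_i\le4\ell^2$, telescoping gives $\E\hat U=\mathcal B(q,v)+\tO(\ell^2)$. Also $\E\hat W=\kappa+O(\beta_{i_*})$ and $\rho\beta_{i_*}\le4\ell^2$. This proves the claims about the means. Up to logarithms, the second moment of the $i$th term is at most
\[
\frac{\eps^2}{\nu_i}(1+\eps^2\beta_i^{-3})\lesssim\frac{\eps^2}{\ell}+\frac{\eps^4\nu_i^5}{\ell^6}\lesssim\frac{\eps^2}\ell\Bigl(1+\frac{r^{10}}{\ell^5}\Bigr)\lesssim V(\ell).
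\]
The case $i=i_*$ also bounds $\rho^2\E\hat W^2$, because $\rho^2=\eps^2/r$.
\end{proof}

For $\ell<\rho$, we no longer know on which side of the event a short window lies. We instead integrate over all possible event times and let the measure $z$ select the right one. Put
\[
\zeta=e^\top z,\qquad\kappa_\nu=e^\top k_\nu,\qquad\chi(t)=\Psi_{8w}(t-\tau_0),\qquad A[\phi]=\int\phi(t-\tau)\,\gamma(dt).
\]
Note that $\chi=1$ within $3w$ of $\tau$.

We need two bounds on filters. Suppose that $100h\le\lambda\le\rho$ and $\lambda\lesssim\nu\lesssim r$, and that $\psi$ is supported in $[-2\nu,2\nu]$. Then, with $j$ ranging over $0,\dots,4$,
\begin{align}
\|\psi\star\hat z\|_\lambda^2&\lesssim1+\eps^2\nu^{-3}&&\text{if }|\psi^{(j)}|\lesssim\nu^{-j},\label{eq:f1}\\
\|\psi\star\hat z\|_\lambda^2&=\tO(\eps^2/\nu)&&\text{if }|\psi^{(j)}|\lesssim\nu^{1-j}\text{ and }\psi(0)=0.\label{eq:f2}
\end{align}
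The bound \eqref{eq:f2} also holds for $\hat P_\nu-p_0$. In all cases, the variances follow from \eqref{eq:noise}. In \eqref{eq:f1}, the mean and its scaled derivatives are bounded. In \eqref{eq:f2}, the mean is $O(w+\nu^2)$ on the support of $\chi$ and its scaled derivatives are $O(\lambda)$, whereas $\rho^2\lesssim\eps^2/\nu$.

The next lemma estimates weighted integrals of the acceleration around the unknown event time. These integrals are what biases an estimate of $p$.

\begin{lemma}[Cubic correction]\label{lem:cubic}
Let $100h\le\lambda\le\rho$ and $\lambda\le\nu\le\sqrt\lambda$. Let $\phi$ be continuous, supported in $[-\nu,\nu]$ and smooth away from $0$, with $|\phi^{(j)}(u)|\lesssim|u|^{1-j}$ for $j\le4$. Let $\hat S$ be a scalar random function computed from one copy. Suppose that its mean satisfies $|S^{(j)}|\lesssim\nu^{-j}$ for $j\le2$, and $|S(t)|\le\varsigma$ for $|t-\tau|\le5\nu$. There is a statistic $\hat C=\hat C_{\lambda,\nu}[\phi,\hat S]$ with
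\[
\E\hat C=\kappa^2S(\tau)A[\phi]+\tO\bigl((\varsigma+\rho)\lambda^2+h^2\bigr),\qquad\E|\hat C|^2=\tO\bigl(\eps^6\rho\,\lambda^{-7}\nu^{-1}\bigr)\|\hat S\|_\lambda^2 .
\]
\end{lemma}

\begin{proof}
For $\alpha\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\alpha<2\nu$, define
\[
\phi_\alpha=(\Psi_{2\alpha}-\Psi_\alpha)\phi,\qquad\Theta_\alpha(u)=\frac{\phi_\alpha(u)}u,\qquad\beta=\min\Bigl\{\nu,\frac\lambda{\sqrt\alpha},\frac{\lambda^2}{\alpha^2}\Bigr\}.
\]
The function $\phi_\alpha$ is supported in $\alpha/2\le|u|\le2\alpha$. Moreover, $\beta\ge\lambda/4$ and $\alpha\beta(\alpha+\beta)\le2\lambda^2$. The kernel
\[
T_\alpha(u_1,u_2)=(u_1-u_2)\,\Theta_\alpha(u_1)\,\Psi_\beta(u_2)
\]
is $O(\alpha+\beta)$. It satisfies $T_\alpha(u,0)=\phi_\alpha(u)$ and $T_\alpha(0,u)=T_\alpha(u,u)=0$. Set
\[
\hat C=\sum_\alpha\iiint\chi(t)\hat S(t)\,T_\alpha(t_1-t,t_2-t)\,\hat\zeta(dt)\,\hat z(dt_1)\,\hat\zeta(dt_2).
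\]

\emph{Mean.} Fix $\alpha$, substitute $z=\Delta\pi+\gamma$, and sort the eight terms by the variables that carry $\pi$.
\begin{itemize}
\item If both $t$ and $t_1$ carry $\pi$, then $|t_1-t|\le h$ and the term vanishes.
\item If exactly $t$ and $t_2$ carry $\pi$, the integrand is $S(t)(t_1-t_2)\Theta_\alpha(t_1-t)$. It is affine in $t_2$, and its second derivative in $t$ is $O(1/\alpha)$. The variable $t_1$ ranges over a length $O(\alpha)$. By \eqref{eq:quad}, the term is $\kappa^2S(\tau)A[\phi_\alpha]+O(h^2)$.
\item If exactly $t_1$ and $t_2$ carry $\pi$, the integrand vanishes at $t_1=t_2=\tau$. Its second derivatives in these variables are $O(1/\min\{\alpha,\beta\})$ on $I\times I$. The variable $t$ ranges over a length $O(\min\{\alpha,\beta\})$, so the term is $O(h^2)$.
\item If exactly one variable carries $\pi$, then $|t-\tau|\le5\nu$. The other two range over a set of $|\gamma|\otimes|\gamma|$-measure $O(\alpha\beta)$. The term is $O(\varsigma\alpha\beta(\alpha+\beta))=O(\varsigma\lambda^2)$.
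\item If no variable carries $\pi$, the term is $O(w\lambda^2)$.
\end{itemize}
There are $O(\Lambda)$ scales. Since $\sum_\alpha\phi_\alpha=\phi-\Psi_\lambda\phi$ and $A[\Psi_\lambda\phi]=O(\lambda^2)$, the formula for the mean follows.

\emph{Second moment.} The integral over $t_1,t_2$ equals
\[
(\phi_\alpha\star\hat z)(\Psi_\beta\star\hat\zeta)-(\Theta_\alpha\star\hat z)\bigl((u\Psi_\beta)\star\hat\zeta\bigr).
\]
By \eqref{eq:f1} and \eqref{eq:f2}, its squared $\|\cdot\|_\lambda$-norm is
\[
\tO\Bigl(\frac{\eps^2}\lambda+\frac{\eps^4}{\min\{\alpha^3\beta,\alpha\beta^3\}}\Bigr).
\]
We claim that this is $\tO(\eps^4\lambda^{-3}\nu^{-1})$. For the first term, use $\lambda^2\nu\le\rho^2r=\eps^2$. For the second, the claim is clear if $\beta=\nu$. If $\beta<\nu$ and $\alpha\le\lambda^{2/3}$, then $\beta=\lambda/\sqrt\alpha\ge\alpha$ and $\alpha^3\beta\ge\lambda^{7/2}$. If $\beta<\nu$ and $\alpha>\lambda^{2/3}$, then $\beta=\lambda^2/\alpha^2\le\alpha$ and $\alpha\beta^3=\lambda^6\alpha^{-5}\gtrsim\lambda^{7/2}$. Since $\lambda^{7/2}\ge\lambda^3\nu$, the claim holds. Lemma~\ref{lem:var} supplies the remaining factor $\tO(\eps^2\rho\lambda^{-4})\|\hat S\|_\lambda^2$.
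\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local} for $\ell<\rho$]
Take $\lambda=\min\{\rho,\ell/\sqrt r\}$ and $\nu=\ell/\sqrt\lambda$. Since $\ell\ge h\gtrsim r^5$, these satisfy
\begin{equation}\label{eq:scales}
\ell\le\lambda\le\sqrt r\,\nu,\qquad\rho^2\lesssim\nu\le\sqrt\ell\le r,\qquad\lambda\nu^2=\ell^2,\qquad r\lambda^2\le\ell^2 .
\end{equation}
Define
\[
\hat W=\int\chi\,\hat\kappa_\lambda\hat\kappa_{12\nu}\,d\hat\zeta,\qquad\hat U_0=\int\chi\,\hat\kappa_\lambda\hat\kappa_{12\nu}(\hat P_\nu-p_0)\,d\hat\zeta .
\]
We compute the bias of this pair and then remove it with Lemma~\ref{lem:cubic}.

\emph{The filters.} The function $\kappa_{12\nu}$ is bounded. It equals $\kappa+O(\nu)$ within $5\nu$ of $\tau$, and it is $O(\nu)$ beyond $13\nu$. On $I$, we have $\kappa_\lambda=\kappa+O(\lambda)$. Hence $\E\hat W=\kappa^3+o(1)$.

Next, $|P_\nu(t)-p|\lesssim|t-\tau|+\nu^2$. For $|t-\tau|\le\nu/4$, the window of $P_\nu$ lies to the left of $I$, so
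\[
P_\nu(t)=p+v^-(t-\tau)+O(\nu^2),\qquad P_\nu''(t)=O(1).
\]
Define
\[
\phi(u)=1_{u<0}\int G(u')\max\{u+\nu u',0\}\,du',\qquad\psi(u)=u\Psi_\lambda(u).
\]
We have $\phi(u)=u$ on $[-\nu/2,0]$, and both functions satisfy the kernel hypotheses of Lemma~\ref{lem:cubic}. Taylor's formula gives $\int G(u)x(\tau-\nu u)\,du-p=\int\phi(t-\tau)\ddot x(t)\,dt$. Since $\bar x-x=O(h^2)$ outside $I$, and linear interpolation changes $\phi(\cdot-\tau)$ by $O(h^2)$ in $L^1$,
\[
P_\nu(\tau)-p=A[\phi]+O(h^2),\qquad A[\phi]=O(\nu^2).
\]

\emph{The bias.} We have $\E\hat U_0-(p-p_0)\E\hat W=\int\chi F\,d\zeta$, where $F=\kappa_\lambda\kappa_{12\nu}(P_\nu-p)$. On $I$, the first two factors have first derivatives $O(1)$ and second derivatives $O(1/\lambda)$. The third factor is $O(h+\nu^2)=O(\lambda)$. Hence $F''=O(1)$ on $I$, and by \eqref{eq:quad} the part $\kappa\pi$ of $\zeta$ contributes
\[
\kappa^2\kappa_{12\nu}(\tau)A[\phi]+O(\lambda\nu^2+h^2).
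\]
For the part $e^\top\gamma$ of $\zeta$, write
\[
\kappa_\lambda(t)=\kappa\Psi_\lambda(t-\tau)+O(h^2/\lambda^2)1_{|t-\tau|\le2\lambda}+O(\lambda).
\]
The three summands contribute, respectively,
\[
\kappa^2v^-e^\top A[\psi]+O(\lambda^2\nu+\lambda\nu^2),\qquad O(h^2),\qquad O(\lambda\nu^2+\lambda\nu w^2).
\]
By \eqref{eq:scales}, all errors are $\tO(\ell^2)$. Therefore
\begin{equation}\label{eq:bias}
\E\hat U_0-(p-p_0)\E\hat W=\kappa^2\kappa_{12\nu}(\tau)A[\phi]+\kappa^2v^-e^\top A[\psi]+\tO(\ell^2).
\end{equation}

\emph{The correction.} Set
\[
\hat U=\hat U_0-\kappa_0\hat C_{\ell,\sqrt\ell}[\phi,1]-\hat C_{\lambda,\nu}[\phi,\hat\kappa_{12\nu}-\kappa_0]-v_0^-e^\top\hat C_{\ell,\sqrt\ell}[\psi,1].
\]
In the second correction, $\varsigma=\tO(r)$, so its error is $\tO(r\lambda^2+h^2)=\tO(\ell^2)$. The first two corrections thus cancel the first term of \eqref{eq:bias} up to $\tO(\ell^2)$. The last cancels the second term to the same order, because $|v_0^--v^-|\,|A[\psi]|=\tO(r\lambda^2)$.

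\emph{The second moments.} The first and last corrections have second moment $\tO(V(\ell))$. By Lemmas~\ref{lem:var} and~\ref{lem:cubic}, together with \eqref{eq:f1} and \eqref{eq:f2}, those of $\hat U_0$, $\rho\hat W$ and the second correction are bounded, up to logarithms, by
\[
\eps^6\rho\,\lambda^{-7}\nu^{-1}(1+\eps^2\nu^{-3})=V(\ell)\bigl[(\ell/\lambda)^{13/2}+r^5\ell^{7/2}\lambda^{-5}\bigr].
\]
If $\lambda=\rho$, the last term in the bracket is at most $r^2$. Otherwise it equals $(r^5/\ell)^{3/2}\lesssim1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For $N\ge J^9$ we have $\delta_*=h^2$, and we keep a uniformly random subset of $J^9$ trajectories. By Chebyshev's inequality, it satisfies (A2) with $2M$ in place of $M$, with probability $1-o(1)$. We may therefore assume $N\le J^9$. Then all pilots succeed with probability $1-o(1)$, and we condition on them.

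Let $\ell_*=\sqrt{\delta_*}$ and $\ell=h^{-\eta/4}\ell_*\ge100h$. The definition of $\delta_*$ gives $V(\ell_*)\le N\ell_*^4$. Since $V$ is decreasing, $V(\ell)/N\le h^\eta\ell^4$.

Suppose that $\ell\le r$, and use Proposition~\ref{prop:local} in \eqref{eq:M}. Since $\theta^\top\tilde p_n=0$,
\[
\hat\sM\theta=\frac1N\sum_n\tilde p_{0,n}\;a^\top\bigl(\hat U_n-\hat W_n(p_n-p_{0,n})\bigr).
\]
This vector has mean $\tO(\ell^2)$ and variance $\tO(V(\ell)/N)=o(\ell^4)$. Let $\sM=N^{-1}\sum_n(\E\hat W_n)\tilde p_n\tilde p_n^\top$. Then $\hat\sM$ has mean $\sM+\tO(\rho)$ and variance $\tO(V(\ell)/(N\rho^2))=o(1)$. By (A2) and Lemma~\ref{lem:ker}, $\dist(\hat\theta,\theta)=\tO(\ell^2)$ with probability $1-o(1)$.

If $\ell>r$, take $\hat W_n=1$ and $\hat U_n=0$. The same lemma gives an error $\tO(\rho)=\tO(\ell^2)$. In both cases, the error is at most $h^{-\eta}\delta_*$ for small $h$.
\end{proof}

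\subsection{Analysis of indistinguishable geometries}

Suppose that two priors on admissible experiments have fixed hyperplanes more than $2\delta$ apart, and that their data laws have total variation distance less than $1/2$. Then $\mathcal R\ge\delta$. We construct such priors from scalar curves, with time shifted to $[-1/2,1/2]$. All of them are perturbations of
\[
g(t)=2t+|t|.
\]

\begin{lemma}[Realisation by a Filippov system]\label{lem:real}
Let $X^1,\dots,X^N$ be continuous scalar curves, each smooth up to a single corner in $[-1/4,1/4]$ from both sides. Suppose that all corners lie at one level $\vartheta\in[0,1]$, that the accelerations are bounded by an absolute constant, and that the velocities are $1+o(1)$ before and $3+o(1)$ after the corner. Then there is an admissible experiment with uniformly transversal crossings, $\Sigma=\{x_1=\vartheta\}$ and $x^n=(X^n,c_n)$. The constants $c_n$ and the starting times do not depend on the curves. The system can be chosen autonomous if the curves are time translates of one curve, or if $N\le r^{-(d-1)}$ and the $o(1)$ terms are at most an absolute multiple of $r$.
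\end{lemma}

The proof is in Appendix~\ref{app}. We equip sampled scalar curves with the Hilbert norm $\|F\|^2=\sigma^{-2}\sum_jF(t_j)^2$, where $t_j$ are the grid points. If $\nu\ge h$ and $|F(t)|\le(1+|t-c|/\nu)^{-2}$ for some $c$, then $\|F\|\lesssim\sqrt\nu/\eps$.

\paragraph{The two outer regimes}
Compare $N$ copies of $g$ with $N$ copies of $g+c\ell^2\Psi_\ell$, whose corner lies at level $c\ell^2$. If $\ell=rN^{-1/5}\ge h$, the Kullback--Leibler divergence is $O(Nc^2\ell^5/\eps^2)=O(c^2)$, which is small for small $c$. If instead $\ell=h/4$ and both curves are translated so that the corner is at the midpoint of a cell, their samples coincide. Together, these give
\begin{equation}\label{eq:outer}
\mathcal R\gtrsim\max\{r^2N^{-2/5},h^2\},
\end{equation}
already for autonomous systems.

\paragraph{The two inner regimes}
Here we move the corner by translating only its high frequencies. A random event time hides this change from first moments. The change still displaces the high-frequency energy relative to the rest of the curve. We cancel that displacement by correlating the jump size with a second, much smaller, random delay.

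\begin{proposition}[A hidden displacement of the hyperplane]\label{prop:lower}
Fix $\eta>0$, and let $h$ be small. Let $h\le\ell\le h^{2\eta}\rho$ and $0\le s\le h^{2\eta}\ell^2$. There are random curves $X_s$ as in Lemma~\ref{lem:real}, with velocity deviations $O(r)$ and deterministic corner level $2s+O(s^2/\ell)$, such that the laws $\mathbb P_s$ of their noisy samples satisfy
\[
\chi^2(\mathbb P_s\,\|\,\mathbb P_0)\le h^{-10\eta}s^2/V(\ell).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the curves.} Choose a real even Schwartz function $K$ whose Fourier transform $\mathcal FK$ equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $\int(1-\mathcal FK(\omega))\,\omega^{-2}d\omega=0$. The last condition is arranged by adjusting $\mathcal FK$ on $1<|\omega|<2$. Put
\[
Q=|\cdot|-K*|\cdot|,\qquad Q_\ell(t)=\ell\,Q(t/\ell),\qquad D_\ell(t)=Q_\ell(t)-\tfrac t2Q_\ell'(t).
\]
The functions $Q_\ell$ and $D_\ell$ are even and Lipschitz. They are smooth up to $0$ from both sides, and they decay rapidly on the scale $\ell$ together with their derivatives. Since $\mathcal FQ=-2(1-\mathcal FK)/\omega^2$, both vanish at $0$, and their Fourier transforms vanish on $(-1/\ell,1/\ell)$.

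Let $\varrho$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Let $\tau/\rho$ and $\xi/\ell$ be independent with density $\varrho$. Put
\[
u=\tau+\xi,\qquad\mu=\sqrt\ell,\qquad\lambda=h^{-\eta}\ell,\qquad B=(1-\Psi)g'.
\]
Then $\lambda\le\min\{\rho,\mu\}$ and $\mu\le h^\eta r$. Let $S=\ell^{-1}(\varrho'/\varrho)(\xi/\ell)$ when this is at most $h^{-\eta}/\ell$ in modulus, and $S=0$ otherwise. Define
\begin{align*}
X_0(t)&=g(t-u)+\tau B(t/r)+\xi B\bigl((t-\tau)/\mu\bigr),\\
X_s(t)&=X_0(t)+Q_\ell(t-u-s)-Q_\ell(t-u)+sS\,D_\ell(t-u-s).
\end{align*}
Since $g-Q_\ell$ is smooth, the only corner of $X_s$ is at $u+s$. Both terms containing $B$ vanish there. The corner level is therefore $g(s)-Q_\ell(s)=2s+O(s^2/\ell)$, which is not random. Away from the corner, $X_s-g(\cdot-u-s)$ has first derivative $O(\rho/r+\ell/\mu+h^{-\eta}s/\ell)=O(r)$. Its second derivative is $O(\rho/r^2+\ell/\mu^2+h^{-\eta}s/\ell^2)=O(1)$. These constants are absolute.

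\emph{Step 2: expansion of the likelihood.} The function $X_0-g$ is $O(\rho)$ and vanishes for $|t|\ge r$. Thus $\|X_0-g\|\lesssim\rho\sqrt r/\eps=1$. Let $\bar X=\E X_0$, and take the Gaussian law with mean $\bar X$ as reference. By Jensen's inequality, the density of $\mathbb P_0$ is at least $\exp(-\E\|X_0-\bar X\|^2/2)\gtrsim1$. The densities of the Gaussian laws with means $\bar X+Y$ and $\bar X+Y'$ have $L^2$ inner product
\[
\exp\langle Y,Y'\rangle=\langle\cE(Y),\cE(Y')\rangle,\qquad\cE(Y)=\bigoplus_{j\ge0}Y^{\otimes j}/\sqrt{j!}.
\]
Consequently,
\begin{equation}\label{eq:chi}
\chi^2(\mathbb P_s\,\|\,\mathbb P_0)\lesssim\|\E\cE(X_s-\bar X)-\E\cE(X_0-\bar X)\|^2 .
\end{equation}
Write $X_s=L+H_s$, where $L=X_0-Q_\lambda(\cdot-u)$ does not depend on $s$. The binomial theorem gives
\[
\cE(X_s-\bar X)=\sum_{k\ge0}\operatorname{Sym}(Z_k\otimes H_s^{\otimes k}),\qquad Z_k=\bigoplus_{j\ge0}\binom{j+k}k\frac{(L-\bar X)^{\otimes j}}{\sqrt{(j+k)!}}.
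\]
Symmetrisation is a contraction, and $H_s$ is Lipschitz in $s$. In view of \eqref{eq:chi}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{k\ge1}\bigl\|\E[Z_k\otimes\partial_s(H_s^{\otimes k})]\bigr\|\lesssim h^{-\eta}\Omega,\qquad\Omega^2:=\frac{\lambda^7\mu}{\eps^6\rho}=\frac{h^{-7\eta}}{V(\ell)}.
\end{equation}

The squared coefficients in $Z_k$ are at most $2^{j+k}/(j!\,k!)$, and $\|L-\bar X\|\lesssim1$. Hence $\|Z_k\|\lesssim1$ uniformly in $k$. The derivatives of each fixed order with respect to $L$ are bounded in the same way. The curve $L$ depends smoothly on $(\tau,\xi)$, and
\begin{equation}\label{eq:L}
\|\partial_\xi L\|\lesssim\frac{\sqrt\mu}\eps,\qquad\|\partial_\tau L\|\lesssim\frac{\sqrt r}\eps=\frac1\rho,\qquad\|\partial_\tau^jL\|\lesssim\frac{\lambda^{3/2-j}}\eps\quad(j\ge2).
\end{equation}
Indeed, apart from the term $Q_\lambda'(\cdot-u)$, the first two derivatives are bounded and supported in $|t-\tau|\le\mu$ and $|t|\le r$, respectively. For the third bound, use $(g-Q_\lambda)''=2\lambda^{-1}K(\cdot/\lambda)$ and $|\xi|\le\mu^2$.

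\emph{Step 3: averaging over the event time.} Say that a function $\Gamma(t_1,\dots,t_k)$, which may depend on $(\tau,\xi)$, has \emph{size} $A$ if
\[
|\Gamma|\le A\prod_i(1+|t_i-u|/\lambda)^{-2}.
\]
Let $\operatorname{Av}$ denote the uniform average over $|\tau|\le\rho$, $|\xi|\le\ell$. For any Hilbert-valued $Z(\tau,\xi)$,
\begin{equation}\label{eq:avg}
\|\operatorname{Av}(Z\otimes\Gamma)\|^2\le A^2\sup\|Z\|^2\,\Bigl(\frac{C\lambda}{\eps^2}\Bigr)^k\frac\lambda\rho .
\end{equation}
To see this, expand the square as a double average. Since $\lambda\ge h$, the sampled tensors at $u$ and $u'$ have inner product at most $A^2(C\lambda/\eps^2)^k(1+|u-u'|/\lambda)^{-2}$ in modulus. The last factor has average $O(\lambda/\rho)$. Note that $\E(\cdot)=\operatorname{Av}(\varpi\,\cdot)$, where $\varpi=4\varrho(\tau/\rho)\varrho(\xi/\ell)$ is bounded and vanishes to all orders on the boundary.

The function $H_s$ has size $O(\lambda)$, and
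\begin{equation}\label{eq:dH}
\partial_sH_s=(-Q_\ell'+SD_\ell-sSD_\ell')(\cdot-u-s)
\end{equation}
has size $O(h^{-\eta})$.

\emph{Step 4: the terms $k=1$ and $k\ge3$.} All moments of the function in \eqref{eq:dH} vanish, and $S$ does not depend on $\tau$. For every $j$, this function is therefore the $j$th $\tau$-derivative of a function of size $O(h^{-\eta}\ell^j)$. By \eqref{eq:L} and $\lambda^3/\eps^2\le r$, we have $\|\partial_\tau^j(\varpi Z_1)\|\lesssim\lambda^{-j}$. Integrating by parts $j$ times thus gains a factor $(\ell/\lambda)^j=h^{\eta j}$. All scales here lie between fixed powers of $h$, so the term $k=1$ is $O(\Omega)$ for large $j$.

For $k\ge3$, \eqref{eq:avg} bounds the squared norm of the $k$th term by $h^{-2\eta}(C\lambda^3/\eps^2)^k/(\lambda\rho)$. These bounds decrease geometrically. The first is $O(h^{-2\eta}\lambda^8/(\eps^6\rho))=O(h^{-2\eta}\Omega^2)$.

\emph{Step 5: the term $k=2$.} Define
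\[
\Gamma_0=Q_\ell'\otimes Q_\lambda+Q_\lambda\otimes Q_\ell',\qquad\Gamma_1=D_\ell\otimes Q_\lambda+Q_\lambda\otimes D_\ell .
\]
The difference $H_s-Q_\lambda(\cdot-u-s)$ has size $O(h^{-\eta}s)$. By \eqref{eq:dH}, the tensor $\partial_s(H_s^{\otimes2})$ equals $(-\Gamma_0+S\Gamma_1)(\cdot-u-s,\cdot-u-s)$, up to an error of size $O(h^{-2\eta}s)=O(\lambda^2)$. By \eqref{eq:avg}, this error contributes a squared norm $O(\lambda^7/(\eps^4\rho))=O(\Omega^2)$, since $\eps^2\lesssim h\le\mu$.

Write the two arguments of $\Gamma_i$ as $(v+y,v-y)$. Then $\Gamma_0$ is odd in $v$. We claim that, for every $y$,
\begin{equation}\label{eq:identity}
\int v\,\Gamma_0\,dv=-\int\Gamma_1\,dv .
\end{equation}
By parity, this is equivalent to
\[
\int(t-y)Q_\ell'(t)\,Q_\lambda(t-2y)\,dt=-\int D_\ell(t)\,Q_\lambda(t-2y)\,dt .
\]
We may replace $Q_\lambda$ by $|\cdot|$ on both sides. Indeed, their difference has spectrum in $[-2/\lambda,2/\lambda]$, whereas $(t-y)Q_\ell'$ and $D_\ell$ have no spectrum in $(-1/\ell,1/\ell)$. Now write $t-y=t/2+(t-2y)/2$ and integrate the second part by parts. The left side becomes $\int(\tfrac t2Q_\ell'-Q_\ell)\,|t-2y|\,dt$, which proves \eqref{eq:identity}.

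It follows that $\Gamma_0-\partial_v\Gamma_1$ has zero integral and zero first moment in $v$. Its second antiderivative $\Gamma_2$ in $v$ therefore decays rapidly on the scale $\lambda$. From now on, evaluate all $\Gamma_i$ at $(\cdot-u-s,\cdot-u-s)$. Then $\Gamma_1$ has size $O(\lambda^2)$, $\Gamma_2$ has size $O(\lambda^3)$, and $-\Gamma_0=\partial_\xi\Gamma_1-\partial_\tau^2\Gamma_2$. Integration by parts gives
\begin{multline*}
\E[Z_2\otimes(-\Gamma_0+S\Gamma_1)]\\
=\operatorname{Av}\bigl[(S\varpi-\partial_\xi\varpi)Z_2\otimes\Gamma_1-\varpi\,\partial_\xi Z_2\otimes\Gamma_1-\partial_\tau^2(\varpi Z_2)\otimes\Gamma_2\bigr].
\end{multline*}
The factor $S\varpi-\partial_\xi\varpi$ vanishes unless $|\varrho'/\varrho|>h^{-\eta}$. On that set it is smaller than every power of $h$, because $|\varrho'|\,|\varrho'/\varrho|^j$ is bounded for every $j$. The first term is thus negligible. The second is $O(\Omega)$ by \eqref{eq:L} and \eqref{eq:avg}. The third is $O(h^{-\eta}\Omega)$, because
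\[
\lambda\,\|\partial_\tau^2(\varpi Z_2)\|\lesssim\frac\lambda{\rho^2}+\frac{\sqrt\lambda}\eps\lesssim h^{-\eta}\frac{\sqrt\mu}\eps,\qquad\text{where}\quad\frac{\sqrt\mu}\eps=\frac1\rho\Bigl(\frac\ell\rho\Bigr)^{1/4}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\delta_1=\min\{r^4,(r^{17}/N)^{4/23}\}$ and $\ell=h^{2\eta}\sqrt{\delta_1}$. If $\ell<h$, then \eqref{eq:outer} gives $\mathcal R\gtrsim h^{4\eta}\delta_1$. Otherwise Proposition~\ref{prop:lower} applies, and $N\le V(\ell)/\ell^4$. Take $s=h^{6\eta}\ell^2$. Draw $N$ independent curves from the law of $X_0$, or from that of $X_s$, and realise them by Lemma~\ref{lem:real}. The two data laws have $\chi^2$-divergence at most
\[
(1+h^{2\eta}/N)^N-1=o(1).
\]
The hyperplanes are at distance $\gtrsim s$, so $\mathcal R\gtrsim h^{10\eta}\delta_1$. Combine this with \eqref{eq:outer}, and replace $\eta$ by $\eta/11$. The statements on transversality and autonomy follow from Lemma~\ref{lem:real}.
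\end{proof}

\section{Discussion and conclusion}\label{sec:end}

We have determined the accuracy with which noisy trajectories reveal a switching hyperplane. Under the stated assumptions, noise affects the number of trajectories required but does not limit the final accuracy. That limit is set by the sampling step, and it is of order $h^2$. A breakdown of jump detection, such as the one observed in \cite{murari}, therefore need not mean that the geometry is lost.

The result also bears on the design of experiments. At a fixed noise level and for $N\le J$, only the total number of samples $NJ$ matters. For $N$ much larger than $J$, the same budget is better spent on finer sampling than on more trajectories.

Several limitations remain. The noise is Gaussian with known variance, and the bounds agree only up to factors $h^{o(1)}$. The constants have not been optimised, and we have not tested the estimators numerically. For autonomous systems, the two inner regimes are proved sharp only when $N\le r^{-(d-1)}$; this covers the whole plateau if $d\ge7$. In lower dimensions, an estimator that learns a shared autonomous field may do better in those regimes. Finally, we do not claim that the polynomial in Theorem~\ref{thm:any} is optimal.

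\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
For each grid point $t\in[1/5,4/5]$, compute $\hat k_r(t)$ and the least-squares lines through $\bar y$ on $t\pm[3r,4r]$. By \eqref{eq:noise}, the filter and the slopes have standard deviation $O(\eps r^{-3/2})=O(r)$. The values of the lines at $t$ have standard deviation $O(\eps r^{-1/2})=O(\rho)$. By a union bound, all these Gaussian errors are at most $\Lambda$ standard deviations, with probability at least $1-\exp(-c\Lambda^2)$.

Let $t_*$ maximise $|\hat k_r|$ over these grid points. We have $k_r=\Delta+O(r)$ on $I$, and $k_r=O(r)$ farther than $2r$ from $\tau$. Hence $|t_*-\tau|\le2r$. The two intervals attached to $t_*$ then lie on opposite sides of $I$. Their lines have slopes $v_0^\pm=v^\pm+O(\Lambda r)$ and take the values $p+O(\Lambda\rho)$ at $\tau$.

Put $\kappa_0=|v_0^+-v_0^-|$ and $e=(v_0^+-v_0^-)/\kappa_0$. Both $\kappa_0$ and $\kappa$ equal $|\Delta|+O(\Lambda r)$. Let $\tau_0$ be the time at which the $e$-components of the two lines agree, and let $p_0$ be the value of the left line at $\tau_0$. The difference of these components has slope $\kappa_0\ge1/(2M)$ and is $O(\Lambda\rho)$ at $\tau$. Thus $\tau_0-\tau$ and $p_0-p$ are $O(\Lambda\rho)$.
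\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Fix small balls around $d$ affinely independent points of $(0,1)^{d-1}$. Distribute the points $c_n$ among these balls as evenly as possible; for $d=1$ there is nothing to choose. Then (A2) holds for large $M$. If $N\le r^{-(d-1)}$, we can also keep the points at mutual distance at least $c(d)\,r$.

Take $t_0^n=2n$ and $f^\pm(x,t)=F^\pm(t)e_1$, where $e_1$ is the first coordinate vector. On the $n$th observation window, let $F^-$ equal the velocity of $X^n$ before its corner, and let $F^+$ equal it afterwards. Extend both to $\mathcal C^1$ functions with values in $[1/2,4]$ and bounded derivatives. Each $X^n$ is increasing and has its corner at level $\vartheta$, so $(X^n,c_n)$ solves \eqref{eq:system} and crosses $\Sigma$ transversally.

For the autonomous version, use monotonicity to write the one-sided velocities of $X^n$ as functions $F_n^\pm(x_1)$ of the position. Extend them to $\R$ with comparable bounds. If the curves are translates of one curve, these functions can be taken independent of $n$, and they define the field. In the remaining case, put $v^-=1$, $v^+=3$, $x=(x_1,x')$ and
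\[
f^\pm(x)=\Bigl[v^\pm+\sum_n\Psi\Bigl(\frac{2|x'-c_n|}{c(d)\,r}\Bigr)\bigl(F_n^\pm(x_1)-v^\pm\bigr)\Bigr]e_1 .
\]
At most one summand is nonzero at each point, and $F_n^\pm-v^\pm=O(r)$. The first derivatives of $f^\pm$ are therefore bounded by a constant depending only on $d$.
\end{proof}

\end{document}
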